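\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\hat}{\widehat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
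\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\anull}{a_{\mathrm{null}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\nT}{\|\Theta\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Contextual Bandits with Knapsacks for a Conversion Model: \\ A Short Proof without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the regret bound of \citet{LS22} for contextual bandits with knapsacks in which rewards
and costs occur only when a customer converts. Their policy solves a linear program with the same
upper-confidence bound $U$ on the conversion probability $P$ in the objective and in the constraints.
The optimal static policy may violate these constraints, and the original analysis gets around this
through Lagrangian duality and the KKT conditions. We replace that argument with one identity: if each
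offer of the optimal policy is kept with probability $P/U$, the resulting policy earns and spends
under $U$ exactly what the optimal policy does under $P$. We also derive the logistic confidence
intervals from scratch. The whole proof takes about two pages and quotes only the inequalities of
Ville and of Hoeffding--Azuma. It covers the same policy with the same parameters, and halves the
coefficient of the $(\opt/B)\sqrt{T}$ term, where $\opt$ is the value of the benchmark, $B$ the budget,
and $T$ the horizon.
\end{abstract}

\section{Introduction and Literature Review}

In bandits with knapsacks \citep{BKS18}, a learner collects rewards while keeping several cumulative
costs below a budget. We are interested in the contextual version [CBwK], and specifically in the
conversion model of \citet{LS22}: the reward and the costs of an offer are known, but they occur only
if the customer accepts it, which happens with an unknown probability $P$ of logistic form.
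The purpose of this article is to give a short and complete proof of their main theorem.

\textbf{Literature review on CBwK.}
The usual optimistic approach, due to \citet{AD14}, combines upper-confidence bounds on rewards with
\emph{lower}-confidence bounds on costs. The optimal static policy $\pi^\star$, slightly scaled down,
is then feasible for the estimated program, and the price is that the estimation errors enter the
control of the costs. This combination is used in linear CBwK \citep{AD16}, in later work covering
conversion models \citep{CGLS23,CL25}, and in the recent primal strategy of \citet{BY26}.
The policy of \citet{LS22} uses \emph{upper}-confidence bounds on costs, so its budget margin contains
no estimation error on $P$. But $\pi^\star$ may then be infeasible, an obstacle also noted by
\citet[Section~5]{BY26}. The analyses just listed therefore do not apply to this policy, and we know
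of no proof of its regret bound other than the original one.

\textbf{Primal-dual approach versus thinning.}
That proof introduces three families of Lagrange multipliers at each round. It uses strong duality and
the KKT conditions to characterize the solution context by context and to bound the budget multipliers,
and then compares penalized gains. We instead exhibit a feasible point with the right value, obtained by
randomly dropping offers of $\pi^\star$. The device is that of rejection sampling, and is akin to
attenuation in stochastic matching (see, e.g., \citealp{BGMMS21}). A precursor of the monotonicity it
yields is the index of \citet{BDKS15} for pricing with limited supply, which plugs an upper-confidence
bound on the sales rate into the supply-capped revenue of a single price.

\textbf{Outline and main contributions.}
Sections~\ref{sec:protocol} and~\ref{sec:policy} recall the model and the policy.
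Section~\ref{sec:known} proves the main theorem of \citet{LS22}, their Theorem~1, with smaller constants
and weaker assumptions. Our main contribution is the thinning argument of Lemma~\ref{lm:thin}.
A second one is a compact derivation of the confidence intervals of \citet{FACF20}, including the
self-normalized Bernstein inequality that the original proof quotes.
Section~\ref{sec:unknown} extends the argument to an unknown context distribution, under a measurability
condition that the original proof uses implicitly. Appendix~\ref{app:statements} shows that this
condition cannot simply be dropped, and corrects a slip in the original closed-form estimate of the
learning term.

\textbf{Notation.}
Vectors are in bold, inequalities between them are component-wise, and $\one = (1,\ldots,1)$.
We write $\|\bv\|$ for the Euclidean norm and $\|\bv\|_M^2 = \bv \cdot M\bv$.

\section{Learning Protocol}
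\label{sec:protocol}

Box~A describes the setting. In it, $\eta(z) = 1/(1+\e^{-z})$ is the logistic function, whose
derivative is $\dot\eta = \eta(1-\eta) \leq 1/4$.

\begin{tcolorbox}[title={Box A: CBwK for a conversion model}]
\textbf{Known:} a horizon $T$ and a budget $B > 0$; finite sets $\cX$ of contexts and $\cA$ of actions;
rewards $r : \cA \times \cX \to [0,1]$ and costs $\bc : \cA \times \cX \to [0,1]^d$, both vanishing at a
no-op action $\anull \in \cA$; features $\bphi : \cA \times \cX \to \R^m$ with $\|\bphi\| \leq 1$;
a compact convex set $\Theta \subset \R^m$.
\smallskip

\textbf{Unknown:} a parameter $\btheta_\star \in \Theta$, which defines
$P(a,\bx) = \eta\bigl(\bphi(a,\bx) \cdot \btheta_\star\bigr)$; possibly also the context distribution $\nu$.
\smallskip

\textbf{Round $t = 1,\ldots,T$:} a fresh independent context $\bx_t \sim \nu$ is revealed. The learner
chooses $a_t \in \cA$ and observes a Bernoulli variable $y_t$ with parameter $P(a_t,\bx_t)$.
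It earns $r(a_t,\bx_t)\,y_t$ and spends $\bc(a_t,\bx_t)\,y_t$.
\smallskip

\textbf{Constraint:} the total spending may never exceed $B\one$.
\end{tcolorbox}

We abbreviate $r_t = r(a_t,\bx_t)$, and similarly $\bc_t$, $\bphi_t$, $P_t$, and denote the history by
$h_t = (\bx_s,a_s,y_s)_{s \leq t}$. \citet{LS22} leave $\bphi(\anull,\cdot)$ undefined and exclude no-op
rounds from the estimation. We set $\bphi(\anull,\cdot) = \zero$, which has the same effect: such a round
only adds a constant to the log-likelihood below.

\textbf{Static policies and regret.}
A static policy $\pi$ assigns to each context $\bx$ a distribution $(\pi_a(\bx))_{a \in \cA}$.
For a distribution $\mu$ on $\cX$, functions $f$ and $U$ on $\cA \times \cX$, and $b \geq 0$, let
\[
\langle f \rangle_{\mu,\pi} = \sum_{\bx,a} \mu(\bx)\,\pi_a(\bx)\,f(a,\bx)\,,
\qquad
\opt(\mu,U,b) = \max_{\pi} \bigl\{ T \langle rU \rangle_{\mu,\pi} : \
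T \langle \bc\,U \rangle_{\mu,\pi} \leq b\one \bigr\}\,.
\]
The benchmark is $\opt = \opt(\nu,P,B) \leq T$, attained by a policy $\pi^\star$, and the regret is
$R_T = \opt - \sum_{t \leq T} r_t y_t$.

\section{Description of the Adaptive Policy}
\label{sec:policy}

The policy of \citet{LS22} is given in Box~B. It uses a level $\delta \in (0,1)$, a working budget
$B_T \in [0,B]$, and the following quantities, all with their original values:
\begin{gather*}
\lambda = m \ln\Bigl(1+\frac{T}{m}\Bigr)\,, \qquad
\nT = \max_{\btheta \in \Theta} \|\btheta\|\,, \qquad
\kappa = \max_{a,\,\bx,\,\btheta \in \Theta} \frac{1}{\dot\eta\bigl(\bphi(a,\bx) \cdot \btheta\bigr)} \geq 4\,, \\
\Psi_t(\btheta) = \lambda\btheta + \sum_{s \leq t} \eta(\bphi_s \cdot \btheta)\,\bphi_s\,, \qquad
W_t(\btheta) = \lambda I_m + \sum_{s \leq t} \dot\eta(\bphi_s \cdot \btheta)\,\bphi_s\bphi_s^{\top}\,, \\
V_t = \kappa\lambda I_m + \sum_{s \leq t} \bphi_s\bphi_s^{\top}\,, \qquad
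\gamma_t = \sqrt{\lambda}\Bigl(\nT + \frac12\Bigr)
+ \frac{2}{\sqrt{\lambda}} \ln\biggl( \frac{2^m}{\delta} \Bigl(1+\frac{t}{4m\lambda}\Bigr)^{m/2} \biggr)\,, \\
\varepsilon_t(a,\bx) = \gamma_t \sqrt{\kappa\bigl(\nT + 1/2\bigr)}\ \|\bphi(a,\bx)\|_{V_t^{-1}}\,.
\end{gather*}
After $t$ rounds, the regularized maximum-likelihood estimator and its projection are
\begin{align}
\label{eq:mle}
\tilde\btheta_t & = \operatorname*{argmax}_{\btheta \in \R^m} \ \sum_{s \leq t}
\Bigl( y_s \ln \eta(\bphi_s \cdot \btheta) + (1-y_s) \ln\bigl(1-\eta(\bphi_s \cdot \btheta)\bigr) \Bigr)
- \frac{\lambda}{2}\|\btheta\|^2\,, \\
\label{eq:proj}
\hat\btheta_t & \in \operatorname*{argmin}_{\btheta \in \Theta} \
\bigl\| \Psi_t(\tilde\btheta_t) - \Psi_t(\btheta) \bigr\|_{W_t(\btheta)^{-1}}\,.
\end{align}
They define $\hat P_t(a,\bx) = \eta\bigl(\bphi(a,\bx) \cdot \hat\btheta_t\bigr)$ and
$U_t = \min\{\hat P_t + \varepsilon_t,\,1\}$.

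\begin{tcolorbox}[title={Box B: The policy of Li and Stoltz}]
Start with any $a_1 \ne \anull$. For $t \geq 2$, draw $a_t \sim \bp_t(\bx_t)$, where the static policy
$\bp_t$ is the following function of $h_{t-1}$.
\smallskip

\textbf{Phase 0.} If a component of $\sum_{s<t} \bc_s y_s$ exceeds $B-1$, then $\bp_t$ plays $\anull$ in
every context, and the next two phases are skipped.
\smallskip

\textbf{Phase 1.} Compute $U_{t-1}$.
\smallskip

\textbf{Phase 2.} Take for $\bp_t$ a maximizer in $\opt(\nu,U_{t-1},B_T)$.
\end{tcolorbox}

A round costs at most $1$ in each component, so Phase~0 enforces the budget constraint surely when $B \geq 1$.

\section{Analysis for a Known Context Distribution $\nu$}
\label{sec:known}

The cost of learning $P$ is measured by the quantity defined in \citet[Appendix~B.1]{LS22},
\begin{equation}
\label{eq:ET}
E_T = \gamma_T \sqrt{\kappa\bigl(4\nT+2\bigr)}\,\sqrt{2mT \ln\Bigl(1+\frac{T}{\kappa\lambda m}\Bigr)}
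= \mathcal{O}\bigl(m\sqrt{T}\ln T\bigr)\,.
\end{equation}
(Their definition has a further factor $\max\{1,1/(\kappa\lambda)\}$ under the last root. It equals~$1$,
as $\kappa\lambda \geq 4\ln 2 > 1$. See Appendix~\ref{app:statements} for a closed-form estimate.)

\begin{theorem}
\label{th:main}
Let $b_T = 2 + \sqrt{2T\ln(4d/\delta)}$ and assume $B \geq b_T$. With probability at least $1-2\delta$,
the policy of Box~B run with $B_T = B - b_T$ satisfies
\[
R_T \leq b_T\,\frac{\opt}{B} + E_T + \sqrt{2T\ln\frac{2}{\delta}} + 1\,.
\]
\end{theorem}

This implies Theorem~1 of \citet{LS22}, which assumes $B > 2b_T$ and $T \geq 2m$, and whose bound has
$2b_T$ and $\ln(4/\delta)$ in place of $b_T$ and $\ln(2/\delta)$.

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

We use two classical facts, each valid with probability at least $1-\alpha$.
By Ville's inequality \citep{V39}, a non-negative supermartingale with constant $M_0 > 0$ satisfies
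$M_t \leq M_0/\alpha$ for all~$t$.
By the Hoeffding--Azuma inequality \citep{H63,A67}, a sum of at most $T$ adapted variables in $[0,L]$
deviates from the sum of their conditional expectations, in a prescribed direction, by at most
$L\sqrt{(T/2)\ln(1/\alpha)}$.

\medskip
\noindent\textbf{First step: confidence intervals.}

\begin{lemma}[after \citealp{FACF20}, and \citealp{APS11}]
\label{lm:conf}
With probability at least $1-\delta$, we have $P \leq U_t \leq P + 2\varepsilon_t$ on $\cA \times \cX$ for
all $1 \leq t \leq T$. Moreover, $2\sum_{t=2}^T \varepsilon_{t-1}(a_t,\bx_t) \leq E_T$ always holds.
\end{lemma}

\begin{proof}
\emph{(a) The noise.}
Let $\bS_t = \sum_{s \leq t} (y_s - P_s)\bphi_s$ and $W_t = W_t(\btheta_\star)$, and let $\ball$ be the unit
ball of $\R^m$. Since $\e^z \leq 1+z+z^2$ for $|z| \leq 1$, every $\bu \in \ball$ satisfies
\[
\E\bigl[ \e^{(y_t-P_t)\,\bu \cdot \bphi_t} \,\big|\, h_{t-1},\bx_t,a_t \bigr]
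\leq \e^{P_t(1-P_t)(\bu \cdot \bphi_t)^2} = \exp\bigl( \|\bu\|_{W_t}^2 - \|\bu\|_{W_{t-1}}^2 \bigr)\,.
\]
Hence $M_t = \int_{\ball} \exp\bigl(\bu \cdot \bS_t - \|\bu\|_{W_t}^2\bigr) \dd\bu$ is a supermartingale,
with $M_0 = \int_{\ball} \e^{-\lambda\|\bu\|^2} \dd\bu$. With probability at least $1-\delta$, we have
$M_t \leq M_0/\delta$ for all $t$. We work on this event and fix $t$.

The symmetric matrix $A = \frac12 (W_t/\lambda)^{-1/2}$ has operator norm at most $1/2$. Take a unit vector
$\bv$ with $\bv \cdot A\bS_t = \|A\bS_t\|$. The substitution $\bu = A(\bv+\bz)$ maps $\ball$ into $\ball$
and gives $\|\bu\|_{W_t}^2 = \lambda\|\bv+\bz\|^2/4$. So, with $\bw = A\bS_t - \lambda\bv/2$,
\[
M_t \geq \det(A)\ \e^{\|A\bS_t\| - \lambda/4} \int_{\ball} \e^{\bz \cdot \bw}\,\e^{-\lambda\|\bz\|^2/4} \dd\bz\,.
\]
By the symmetry $\bz \mapsto -\bz$, we may replace $\e^{\bz \cdot \bw}$ with $\cosh(\bz \cdot \bw) \geq 1$, so
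the integral is at least $M_0$. Therefore $\|A\bS_t\| \leq \lambda/4 + \ln\bigl(1/(\delta\det A)\bigr)$.
The eigenvalues of $W_t/\lambda$ sum to at most $m + t/(4\lambda)$, so the AM--GM inequality gives
$1/\det A \leq 2^m \bigl(1+t/(4m\lambda)\bigr)^{m/2}$. Thus
\begin{equation}
\label{eq:noise}
\|\bS_t\|_{W_t^{-1}} = \frac{2}{\sqrt{\lambda}}\,\|A\bS_t\| \leq \gamma_t - \sqrt{\lambda}\,\nT\,.
\end{equation}

\emph{(b) The estimator.}
Let $\bg(\btheta) = \Psi_t(\tilde\btheta_t) - \Psi_t(\btheta)$. The first-order condition in~\eqref{eq:mle}
is $\Psi_t(\tilde\btheta_t) = \sum_{s \leq t} y_s\bphi_s$, so $\bg(\btheta_\star) = \bS_t - \lambda\btheta_\star$.
The bound
\begin{equation}
\label{eq:g}
\|\bg(\btheta)\|_{W_t(\btheta)^{-1}} \leq \gamma_t
\end{equation}
thus holds at $\btheta = \btheta_\star$, by~\eqref{eq:noise} and $W_t \succeq \lambda I_m$. It then holds at
$\btheta = \hat\btheta_t$, by~\eqref{eq:proj}. Put $\bDelta = \hat\btheta_t - \btheta_\star$. By the mean
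value theorem,
\[
Q := \bDelta \cdot \bigl( \bg(\btheta_\star) - \bg(\hat\btheta_t) \bigr)
= \lambda\|\bDelta\|^2 + \sum_{s \leq t} \dot\eta(\xi_s)\,(\bphi_s \cdot \bDelta)^2\,,
\]
where $\xi_s$ lies between $\bphi_s \cdot \btheta_\star$ and $\bphi_s \cdot \hat\btheta_t$, and $\dot\eta(\xi_s)$
is the slope of $\eta$ between these two points. As $\Theta$ is convex, $\dot\eta(\xi_s) \geq 1/\kappa$, so
$\|\bDelta\|_{V_t}^2 \leq \kappa Q$. Let $z$ be either of the two points. As $p \mapsto p(1-p)$ is
$1$-Lipschitz on $[0,1]$ and $\eta$ is monotone,
\[
\dot\eta(z) - \dot\eta(\xi_s) \leq |\eta(z) - \eta(\xi_s)|
\leq \dot\eta(\xi_s)\,|\bphi_s \cdot \bDelta| \leq 2\nT\,\dot\eta(\xi_s)\,.
\]
Hence $\|\bDelta\|_{W_t(\btheta)}^2 \leq (1+2\nT)\,Q$ for $\btheta \in \{\btheta_\star,\hat\btheta_t\}$.
The Cauchy--Schwarz inequality and~\eqref{eq:g}, applied to the definition of $Q$, give
$Q \leq 2\gamma_t\sqrt{(1+2\nT)\,Q}$, that is, $\sqrt{Q} \leq 2\gamma_t\sqrt{1+2\nT}$. Finally,
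\[
|\hat P_t - P| \leq \tfrac14\,|\bphi \cdot \bDelta|
\leq \tfrac14\,\|\bphi\|_{V_t^{-1}} \sqrt{\kappa Q} \leq \varepsilon_t\,,
\]
which proves the first claim because $P \leq 1$.

\emph{(c) The sum of the bonuses.}
Let $q_t = \|\bphi_t\|_{V_{t-1}^{-1}}^2 \leq 1/(\kappa\lambda) \leq 1$. Then $q_t \leq 2\ln(1+q_t)$ and
$1+q_t = \det V_t/\det V_{t-1}$. By telescoping and AM--GM,
\[
\sum_{t \leq T} q_t \leq 2\ln\frac{\det V_T}{\det V_0} \leq 2m\ln\Bigl(1+\frac{T}{\kappa\lambda m}\Bigr)\,.
\]
The second claim follows from $\sum_t \sqrt{q_t} \leq \sqrt{T\sum_t q_t}$ and $\gamma_{t-1} \leq \gamma_T$.
\end{proof}

\noindent\textbf{Second step: thinning the optimal policy.}

\begin{lemma}
\label{lm:thin}
If $U \geq P$ and $0 \leq b \leq B$, then $\opt(\nu,U,b) \geq (b/B)\,\opt(\nu,P,B)$.
\end{lemma}

\begin{proof}
For $a \ne \anull$, set
\begin{equation}
\label{eq:thin}
\pi_a(\bx) = \frac{b}{B}\,\frac{P(a,\bx)}{U(a,\bx)}\,\pi^\star_a(\bx) \ \leq \ \pi^\star_a(\bx)\,,
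\end{equation}
and give the remaining mass to $\anull$. Then $U\pi_a = (b/B)\,P\pi^\star_a$ for $a \ne \anull$. So the
reward and the costs of $\pi$ under $U$ are exactly $b/B$ times those of $\pi^\star$ under $P$.
Thus $\pi$ is feasible for $\opt(\nu,U,b)$ and has the stated value.
\end{proof}

\noindent\textbf{Third step: conclusion.}
For $t \geq 2$, let $Z_t = r_t y_t + |U_{t-1}(a_t,\bx_t) - P_t| \in [0,2]$. Since $\bp_t$ and $U_{t-1}$ are
functions of $h_{t-1}$, and $\bx_t$ is independent of $h_{t-1}$,
\begin{equation}
\label{eq:cond}
\E[\bc_t y_t \mid h_{t-1}] = \langle \bc P \rangle_{\nu,\bp_t}\,, \qquad
\E[Z_t \mid h_{t-1}] = \bigl\langle rP + |U_{t-1}-P| \bigr\rangle_{\nu,\bp_t}
\geq \langle rU_{t-1} \rangle_{\nu,\bp_t}\,.
\end{equation}
Apply the Hoeffding--Azuma inequality at level $\delta/(2d)$ to each cost and at level $\delta/2$ to
the~$Z_t$. With probability at least $1-2\delta$, the event of Lemma~\ref{lm:conf} holds together with
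\begin{align}
\label{eq:cost}
\sum_{t=2}^T \bc_t y_t & \leq \sum_{t=2}^T \langle \bc P \rangle_{\nu,\bp_t} + \sqrt{(T/2)\ln(2d/\delta)}\ \one\,, \\
\label{eq:reward}
\sum_{t=2}^T Z_t & \geq \sum_{t=2}^T \langle rU_{t-1} \rangle_{\nu,\bp_t} - \sqrt{2T\ln(2/\delta)}\,.
\end{align}
Whether $\bp_t$ comes from Phase~0 or from Phase~2, we then have
$\langle \bc P \rangle_{\nu,\bp_t} \leq \langle \bc\,U_{t-1} \rangle_{\nu,\bp_t} \leq (B_T/T)\one$.
By~\eqref{eq:cost}, each total cost, first round included, is at most
$1 + B_T + \sqrt{(T/2)\ln(2d/\delta)} \leq B-1$. So Phase~0 is never triggered, every $\bp_t$ is a
maximizer, and Lemma~\ref{lm:thin} gives $\langle rU_{t-1} \rangle_{\nu,\bp_t} \geq (B_T/B)\,\opt/T$.
By Lemma~\ref{lm:conf} and~\eqref{eq:reward},
\[
\sum_{t=1}^T r_t y_t + E_T \ \geq \ \sum_{t=2}^T Z_t \ \geq \
\Bigl(1-\frac1T\Bigr)\Bigl(1-\frac{b_T}{B}\Bigr)\opt - \sqrt{2T\ln(2/\delta)}\,.
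\]
Since $\opt/T \leq 1$, Theorem~\ref{th:main} follows. \qed

\subsection{Discussion on the Simplifications}

The formula~\eqref{eq:thin} does the work of the second and fourth steps of the original proof
\citep[Appendices~B.2 and~B.4]{LS22}. The Lagrangian, strong duality, the KKT conditions, the pointwise
description of $\bp_t$ and the bound on the multipliers all disappear. The formula also explains why
overestimating costs is harmless here: a learner who may abstain can always imitate a lower conversion
rate. In the third step, we condition only on $h_{t-1}$, which requires $d+1$ martingales rather than $2(d+1)$.

The statement of Lemma~\ref{lm:conf} is not new, and neither is the plan of its proof. The mixture over a
ball in part~(a) and the self-concordance estimate in part~(b) come from \citet{FACF20}, and part~(c) is
the elliptical-potential argument of \citet{APS11}. We only shorten the execution. In~(a), one affine
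substitution spares us any computation with truncated Gaussian densities; shifted ellipsoids are used in a
related way by \citet{Z25}. In~(b), the scalar $Q$ takes the place of an integrated Hessian matrix, and the
Lipschitz dependence of $\dot\eta$ on $\eta$, familiar from \citet{AFC21}, takes the place of a
differential inequality.

\section{Analysis for an Unknown Context Distribution $\nu$}
\label{sec:unknown}

Let $\hat\nu_t$ be the empirical distribution of $\bx_1,\ldots,\bx_t$. When $\nu$ is unknown, \citet{LS22}
replace it with $\hat\nu_t$ in Phase~2. Their notation and their proof still treat the solution as a
function of $h_{t-1}$, as in~\eqref{eq:cond}, although $\hat\nu_t$ depends on $\bx_t$. We make this
condition explicit. It can always be met by using $\hat\nu_{t-1}$, and the bound may fail without it
(Appendix~\ref{app:statements}).

\begin{theorem}
\label{th:unknown}
Let $D_T = |\cX|\sqrt{2T\ln(2T|\cX|/\delta)}$ and $b'_T = b_T + D_T$, and assume $B \geq b'_T$.
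Run Box~B with $B_T = B - b'_T$ and with $\nu$ replaced by $\mu_t$, where $\mu_t = \hat\nu_{t-1}$ for all $t$
or $\mu_t = \hat\nu_t$ for all~$t$. If each $\bp_t$ is a function of $h_{t-1}$, then with probability at
least $1-3\delta$,
\[
R_T \leq b'_T\Bigl(1+\frac{\opt}{B}\Bigr) + E_T\,.
\]
\end{theorem}

The bound of \citet[Theorem~2]{LS22} is the same with $2b'_T$ in place of $b'_T$.

\begin{proof}
Let $\rho_t = \frac12\|\mu_t-\nu\|_1 = 1 - \sum_{\bx} \min\{\mu_t(\bx),\nu(\bx)\}$. By Hoeffding's inequality
and a union bound, with probability at least $1-\delta$ we have
$|\hat\nu_s(\bx) - \nu(\bx)| \leq \sqrt{\ln(2T|\cX|/\delta)/(2s)}$ for all $s \leq T$ and all $\bx$, and hence
$2\sum_{t=2}^T \rho_t \leq D_T$. We intersect this event with the one of the third step above.

We now thin the contexts as well. In~\eqref{eq:thin}, take $U = U_{t-1}$ and $b = B_T$, and multiply by
$\min\{1,\nu(\bx)/\mu_t(\bx)\}$, read as $1$ if $\mu_t(\bx) = 0$. The resulting policy satisfies
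$\mu_t\,U_{t-1}\,\pi_a = (B_T/B)\min\{\mu_t,\nu\}\,P\,\pi^\star_a$ for $a \ne \anull$. It is therefore feasible, and
\[
\opt(\mu_t,U_{t-1},B_T) \geq (B_T/B)\,\opt - T\rho_t\,.
\]
Replacing $\mu_t$ with $\nu$ changes the average of a $[0,1]$-valued function by at most $\rho_t$. Thus
$\langle \bc P \rangle_{\nu,\bp_t} \leq (B_T/T + \rho_t)\one$, and~\eqref{eq:cost} again shows that Phase~0 is
never triggered. It follows that $\langle rU_{t-1} \rangle_{\nu,\bp_t} \geq (B_T/B)\,\opt/T - 2\rho_t$.
As before, \eqref{eq:reward} yields
\[
R_T \leq b'_T\,\frac{\opt}{B} + E_T + \sqrt{2T\ln(2/\delta)} + 1 + D_T\,,
\]
and the last three terms sum to at most $b'_T$.
\end{proof}

\section{Future Work}

\emph{First}, we do not know whether the bound of Theorem~\ref{th:unknown} holds for $\mu_t = \hat\nu_t$
when the solutions may depend on $\bx_t$ but are unique; the counterexample below relies on ties.
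\emph{Second}, thinning uses the fact that one probability multiplies both the reward and the costs.
It would be interesting to identify the models with several possible outcomes per offer in which an
analogue of Lemma~\ref{lm:thin} holds.

\appendix

\section{Two Comments on the Original Statements}
\label{app:statements}

This appendix is not used in the proofs. It explains why the theorems are stated as they are.

\paragraph{The closed-form estimate of $E_T$.}
If $T \geq 2m$, then $\lambda \geq m$, so $\sqrt{\lambda}\,\gamma_T \leq (\nT+3)\lambda + 2\ln(1/\delta)$.
The last root in~\eqref{eq:ET} is at most $\sqrt{2T\lambda}$, and therefore
\[
E_T \leq 2\sqrt{\kappa\bigl(2\nT+1\bigr)T}\,
\Bigl( \bigl(\nT+3\bigr)\,m\ln(1+T/m) + 2\ln(1/\delta) \Bigr)\,.
\]
In the corresponding estimate of \citet[end of Appendix~B.4]{LS22}, the product $\sqrt{m}\,(\nT+1/2)$ has
become the sum $\sqrt{m} + \nT + 1/2$. For fixed $\delta$, the printed expression is thus
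$\mathcal{O}\bigl(\sqrt{\kappa(\nT+1)mT}\,(\sqrt{m}+\nT)\ln T\bigr)$. The rate in $m$ and $T$ is unaffected.
However, the theorem must be read with the definition~\eqref{eq:ET} of $E_T$, which is the one its proof
uses, because it is false with the printed expression.

To see this, let $k$ be a large integer, $m = k^2+1$ and $B = T = k^9$, with one context and zero costs.
Let $\be_1,\ldots,\be_m$ be the canonical basis and $\Theta = [0,k]\,\be_m$. Action $0$ has feature $\zero$
and reward~$1$, and each action $i \in \{1,\ldots,k^2\}$ has feature $\be_i$ and reward $1-1/k$.
Then $\kappa = 4$, $\hat P_t = P = 1/2$, and $\gamma_t \geq k^2$. At any time, some action $i \geq 1$ has been
played at most $k^7$ times, so its bonus is at least $2k^{5/2}/\sqrt{k^7+4\lambda} \geq 1/k$.
As $(1-1/k)(1/2+1/k) > 1/2$, action $0$ is never played after the first round. The regret is then
$(1+o(1))\,k^8/2$ in probability, while the bound with the printed expression would be
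$\mathcal{O}(k^7\ln k)$.

\paragraph{The measurability condition in Theorem~\ref{th:unknown}.}
Take two equally likely contexts, $m = d = 1$, $\Theta = \{0\}$, and $B = T/8$. Besides $\anull$ there is
one action, whose reward, cost and feature all equal~$1$. Then $U_t \geq P = 1/2$ and $\opt = T/8$.
Objective and constraint coincide, so every policy that saturates the constraint is optimal.
If $\hat\nu_t$ gives mass at least $1/4$ to both contexts, either context alone can saturate it.
Hence some maximizer in $\opt(\hat\nu_t,U_{t-1},B_T)$ plays $\anull$ at the current context $\bx_t$.
By Hoeffding's inequality, a learner selecting such a maximizer whenever possible has expected total
reward at most $\sum_{t \geq 1} 2\e^{-t/8} \leq 16$. Its regret is linear in~$T$.

\end{document}
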